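\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive Kernel Selection Makes Finite-Particle\\ Stein Variational Gradient Descent Asymptotically Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) approximates a posterior $\pi$ by $M$ interacting particles. Its consistency guarantees require $M\to\infty$, and in high dimensions the particles typically underestimate the variance. Melcher, Weissmann, Wilson and Zech proposed to tune the kernel by gradient ascent on the kernelized Stein discrepancy (KSD). They analyzed this method in the mean-field limit, assuming that the ascent approaches the global maximum. We show that kernel ascent can remove the finite-particle bias altogether. We use an explicit, target-independent family of matrix-valued kernels and subtract the self-interaction of the particles from the KSD. For every fixed $M\ge1$, every dimension $d\ge2$ and every smooth dissipative potential with bounded Hessian, the time average of the particles then converges almost surely to $\pi$ in Wasserstein $2$-distance. Moreover, for every continuous $f$ of at most linear growth, the long-run mean square error of a single iterate is at most $\Var_\pi(f)/M$, the error of $M$ exact independent samples. No randomness is used after initialization. With scalar kernels and the unmodified KSD, we obtain a long-run Wasserstein $1$-error of order $d/\sqrt M$ for strongly log-concave targets. Both results follow from a non-asymptotic bound for convex kernel families which needs no assumption on the success of the ascent.
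\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD) \cite{LW16} moves $M$ particles deterministically towards a target $\pi\propto e^{-V}$ on $\R^d$, along a direction determined by a kernel. With finitely many particles the method is biased. The best known symptom is variance collapse, which becomes severe when $d$ is large compared to $M$ \cite{Zhuo18,Ba22}. Melcher et al.\ \cite{MWWZ25} asked how much of this failure is due to the kernel alone, and how much can be gained by learning it. Their Adaptive SVGD (Ad-SVGD) alternates SVGD steps with gradient ascent on the kernelized Stein discrepancy (KSD), and it performs much better in experiments than the median heuristic. In this work, we prove that kernel learning can remove all of the bias, for any number of particles, while the particle update remains that of SVGD. Since a measure with $M$ atoms cannot converge to $\pi$, exactness refers to time averages, as it does for Markov chain Monte Carlo.

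\subsection{Related work.}
Mean-field convergence for a fixed kernel is studied in \cite{Korba20,Salim22,CSW24,CCCF26}. Mixture weights are learned from the KSD in \cite{Ai23}, general kernel parameters in \cite{MWWZ25}, and matrix-valued kernels were introduced to SVGD in \cite{Wang19}. The analysis in \cite{MWWZ25} concerns the mean-field limit. It assumes that the gap between the current and the maximal KSD tends to zero (Assumption~4 there), and leaves open when the ascent achieves this.

For finitely many particles, Banerjee, Balasubramanian and Ghosal \cite{BBG24} improved the first rate \cite{SM23} to $M^{-1/2}$ in time-averaged KSD, and obtained Wasserstein rates of the form $M^{-\alpha/d}$. Their computation of the entropy production of the joint particle law is our starting point. The discrete-time analysis was sharpened in \cite{LGLN26}, and uniform-in-time results appear in \cite{BBK26,TdH26}. These papers keep the kernel fixed. For regularized SVGD, \cite{HBBG26} proves Wasserstein rates with dimension-independent exponents for the expected time average, under a source condition along the trajectory. All of these bounds vanish only as $M\to\infty$. For fixed $M$, fixed points of SVGD can integrate finitely many functions exactly \cite{LW18}, and $\pi^{\otimes M}$ becomes invariant if suitably correlated noise is added \cite{GR18,NR23}. We know of no earlier result in which noise-free SVGD with fixed $M$ recovers the whole target.

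We also borrow from two other fields. Our kernel update is dual averaging \cite{Nes09}, analyzed by the be-the-leader argument \cite{KV05}. The resulting dynamics is a relative of the deterministic thermostats of molecular dynamics \cite{Hoo85,KBB90}, and of herding \cite{Wel09}, where auxiliary variables force time averages to take prescribed values. Thermostats need not be ergodic \cite{LLM07}, and our proofs do not use ergodicity.

\subsection{Contributions.}
All results hold in discrete time and for a fixed number of particles.
\begin{enumerate}
\item[(i)] {\bf Exactness.} With matrix-valued kernels and a corrected ascent objective, the time-averaged particles converge almost surely to $\pi$ in $\cW_2$. In particular, their covariance converges to that of $\pi$, even if $M\ll d$. In long-run mean square, a single iterate is at least as accurate as $M$ independent samples (Theorem~\ref{thm:exact}). The target may be multimodal. No fixed strictly positive definite kernel is exact for all such targets (Proposition~\ref{prop:fixed}).
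\item[(ii)] {\bf Guarantee for the Kernel Ascent.} For convex kernel families, one ascent step per iteration controls the time-averaged KSD of every kernel in the family (Theorem~\ref{thm:ascent}). The number of kernel parameters affects the number of iterations required, but not the number of particles.
\item[(iii)] {\bf Scalar Kernels.} With scalar kernels and the objective of \cite{MWWZ25}, the long-run $\cW_1$-error for $\lambda$-strongly convex and $L$-smooth $V$ is at most $9d\sqrt L/(\lambda\sqrt M)$ (Theorem~\ref{thm:scalar}). The number of particles is therefore polynomial in $d$.
\end{enumerate}

\section{Mathematical background}

We write $\mu f$ or $\mu(f)$ for $\int f\dd\mu$, and $|\cdot|$ for the Euclidean norm of vectors, sequences, matrices and tensors. The Wasserstein $p$-distance is $\cW_p$. A configuration $X=(x^1,\dots,x^M)\in\R^{dM}$ has empirical measure $\mu_X=\frac1M\sum_i\delta_{x^i}$. We set $U(X)=\sum_iV(x^i)$ and use $\Pi$ for both $\pi^{\otimes M}$ and its density.

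\subsection{Kernelized Stein discrepancy.}
The Stein operator acts on vector fields by $\cS g=\nabla\cdot g-\nabla V\cdot g$. We consider maps $K\in C^2(\R^d\times\R^d;\R^{d\times d})$ for which $\|K\|=\max_{j\le2}\sup|\nabla^jK|$ is finite. Taking the divergence row by row, define
\[
J_K(x,y)=\nabla_y\cdot K(x,y)-K(x,y)\nabla V(y),\qquad u_K(x,y)=\nabla_x\cdot J_K(x,y)-\nabla V(x)\cdot J_K(x,y).
\]
For finitely supported $\mu$, let
\[
\psi_K^\mu=\int J_K(\cdot,y)\dd\mu(y),\qquad \KSD_K^2(\mu)=\iint u_K\dd\mu\dd\mu .
\]
All these expressions are linear in $K$. We call $K$ a \emph{kernel} if $K(x,y)^\top=K(y,x)$ and all its Gram matrices are positive semidefinite. A scalar kernel $k$ corresponds to $K=k\,\Id$. If $K$ is a kernel, then $\psi^\mu_K$ represents the functional $g\mapsto\mu(\cS g)$ in the reproducing kernel Hilbert space $\mathcal H_K$, and $\KSD^2_K(\mu)=\|\psi_K^\mu\|^2_{\mathcal H_K}$ \cite{LW16,Wang19}.

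\subsection{Stein Variational Gradient Descent.}
An SVGD step maps $X$ to $X+\gamma b_K(X)$, where $b_K(X)=(\psi_K^{\mu_X}(x^i))_{i\le M}$. The $i$-th component contains the term $J_K(x^i,x^i)/M$, which depends on $x^i$ through both arguments. Differentiation therefore gives
\begin{equation}\label{eq:div}
\nabla\cdot b_K-\nabla U\cdot b_K=M D_K,\qquad D_K(X):=\KSD_K^2(\mu_X)-\frac{\mu_X(c_K)}M,
\end{equation}
where $c_K(x)=-\nabla_y\cdot J_K(x,y)|_{y=x}$ is the \emph{self-interaction}. For scalar kernels, this identity is due to \cite{BBG24}. For a rank-one kernel $K(x,y)=g(x)g(y)^\top$ we have $J_K(x,y)=g(x)\,\cS g(y)$, and hence
\begin{equation}\label{eq:rankone}
\KSD_K^2(\mu)=\mu(\cS g)^2,\qquad D_K(X)=\mu_X(\cS g)^2+\frac1M\,\mu_X(g\cdot\nabla\cS g).
\end{equation}

\section{Adaptive kernel selection with finitely many particles}

The principle behind Ad-SVGD is to choose the kernel that decreases the Kullback--Leibler (KL) divergence fastest. In the mean-field limit, the rate of decrease is $\KSD^2_K$. By \eqref{eq:div}, the KL divergence between the joint law of $M$ particles and $\Pi$ decreases at rate $M\,\E D_K$ instead. We therefore consider two objectives:
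\[
O_K(X)=\KSD^2_K(\mu_X)\quad\text{(\emph{plain})},\qquad O_K(X)=D_K(X)\quad\text{(\emph{corrected})}.
\]
We parameterize the kernels linearly, $K_\theta=\sum_{a\in I}\theta_aK_a$, where $I$ is finite or countable and $\theta$ ranges over a closed convex set $\Theta\subset\ell^2(I)$. A subscript $\theta$ stands for $K_\theta$. Then $O_\theta(X)=\langle\theta,R(X)\rangle$, with gradient $R(X)=(O_{K_a}(X))_{a\in I}$. Let $P$ denote the metric projection onto $\Theta$.

\medskip
\begin{algorithm}[H]
\caption{Ad-SVGD over a convex kernel family}\label{alg}
\KwIn{Particles $X_0$, ascent variable $\eta_0\in\ell^2(I)$, step sizes $\gamma_n>0$, ascent rate $s>0$}
\For{$n=0,1,2,\dots$}{
$\eta_{n+1}\gets\eta_n+s\gamma_nR(X_n)$\;
$\theta_n\gets P(\eta_{n+1})$\;
$X_{n+1}\gets X_n+\gamma_nb_{\theta_n}(X_n)$\;
}
\end{algorithm}
\medskip

We allow inexact projections $\theta_n=P_n(\eta_{n+1})$, where the maps $P_n:\ell^2(I)\to\Theta$ are deterministic and measurable, provided that
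\begin{equation}\label{eq:inexact}
|\theta_n-P(\eta_{n+1})|\le\gamma_n .
\end{equation}
We write $\mu_k=\mu_{X_k}$ and define time averages by
\[
\Gamma_n=\sum_{k<n}\gamma_k,\qquad \av_n[y_k]=\frac1{\Gamma_n}\sum_{k<n}\gamma_ky_k,\qquad \bar\mu_n=\av_n[\mu_k].
\]

\section{Convergence analysis}

\begin{assumption}\label{a:target}
$V\in C^\infty(\R^d)$, $\int e^{-V}<\infty$, and $\|\nabla^2V\|_{\op}\le L$ for some $L\ge1$.
\end{assumption}
Taylor's formula gives $\int e^{-V}\ge C_{d,L}e^{-V(x)}$ with $C_{d,L}>0$, so $V$ is bounded below. We normalize $\inf V=0$. Then $|\nabla V|^2\le2LV$.

\begin{assumption}\label{a:kernel}
The set $\Theta$ is nonempty, closed, convex and bounded. For each $\theta\in\Theta$, $K_\theta$ is a kernel with $\|K_\theta\|\le B$. There are positive sequences $\beta,\sigma$ with $\|K_a\|\le\beta_a$, $\sum_a\sigma_a^2<\infty$ and $\sum_a\beta_a/\sigma_a<\infty$.
\end{assumption}

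\begin{assumption}\label{a:init}
$X_0$ has a Lebesgue density $p_0$, and $\mu_0(V)\le E_0$ almost surely for a constant $E_0$. The coordinates $\eta_{0,a}$ are uniform on $[-\sigma_a,\sigma_a]$, independently of each other and of $X_0$. The step sizes are deterministic and satisfy
\[
\gamma_n\le\frac1{8Bw_n},\qquad w_n:=\sqrt d+L+(2LE_0+LdB\Gamma_n)^{1/2}.
\]
\end{assumption}
Assumptions~\ref{a:target}--\ref{a:init} are in force throughout this section. The sequence $\sigma$ can be multiplied by any positive constant, so the initial perturbation of the kernel may be arbitrarily small.

\subsection{Analysis of a single SVGD step.}
The first two lemmas adapt discrete-time estimates of the kind used in \cite{BBG24,LGLN26}. Let $w(X)=\sqrt d+L+\mu_X(|\nabla V|^2)^{1/2}$ and $G_n=\{X:w(X)\le w_n\}$.

\begin{lemma}\label{lem:bounds}
For every $K$ with $\|K\|<\infty$ and either objective,
\[
|b_K|\le\sqrt M\|K\|w,\quad \|\nabla b_K\|_{\op}\le2\|K\|w,\quad |\nabla b_K|\le2\sqrt M\|K\|w,\quad |O_K|\le2\|K\|w^2 .
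\]
Moreover, $X_n\in G_n$ for all $n$, however the parameters $\theta_k\in\Theta$ are chosen.
\end{lemma}
\begin{proof}
Each of $|J_K|$, $|\nabla_xJ_K|$ and $|\nabla_yJ_K|$ is at most $\|K\|(\sqrt d+L+|\nabla V(y)|)$. This gives the bound on $b_K$, and shows that $|\KSD^2_K(\mu_X)|$ and $|\mu_X(c_K)|$ are at most $\|K\|w^2$. The matrix $\nabla b_K$ is a sum of two matrices. The first is block diagonal, with $M$ blocks $\frac1M\sum_j\nabla_xJ_K(x^i,x^j)$, each of Euclidean norm at most $\|K\|w$. The second has blocks $\frac1M\nabla_yJ_K(x^i,x^j)$ and total Euclidean norm at most $\|K\|w$. Both bounds on $\nabla b_K$ follow.

Now let $K=K_{\theta_n}$ and $\psi=\psi_K^{\mu_n}$, and let $\xi\in\mathcal H_K$ represent $g\mapsto\mu_n(\nabla\cdot g)$. With norms taken in $\mathcal H_K$, we have $\|\xi\|^2=\iint\nabla_x\cdot\nabla_y\cdot K\dd\mu_n\dd\mu_n\le dB$ and $|\psi(x)|^2\le B\|\psi\|^2$. Furthermore,
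\[
\mu_n(\nabla V\cdot\psi)=\langle\xi,\psi\rangle-\|\psi\|^2\le\tfrac12(dB-\|\psi\|^2).
\]
Taylor's formula and $\gamma_nLB\le1$ give $\mu_{n+1}(V)\le\mu_n(V)+\gamma_ndB/2$. Thus $\mu_n(|\nabla V|^2)\le2LE_0+LdB\Gamma_n$.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $n$ and $\theta\in\Theta$, and let $F=\Id+\gamma_nb_\theta$. On $G_n$ we have $\det\nabla F>0$ and
\[
\Delta_{n,\theta}(X):=\log\frac{\Pi(F(X))\det\nabla F(X)}{\Pi(X)}\ge M\gamma_nD_\theta(X)-M(4+L)B^2\gamma_n^2w_n^2 .
\]
Moreover, $F_\sharp\big(e^{\Delta_{n,\theta}}\one_{G_n}\Pi\big)\le\Pi$ as measures.
\end{lemma}
\begin{proof}
On $G_n$ the matrix $A=\gamma_n\nabla b_\theta$ has $\|A\|_{\op}\le1/4$. Hence $\det(\Id+A)>0$, and the series of the logarithm gives $\log\det(\Id+A)\ge\operatorname{Tr}A-|A|^2$. Also, $U(F(X))\le U(X)+\gamma_n\nabla U\cdot b_\theta+L\gamma_n^2|b_\theta|^2/2$. The lower bound follows from \eqref{eq:div} and Lemma~\ref{lem:bounds}.

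The last claim is the change of variables formula, once we know that $F$ is injective on $G_n$. Suppose that $F(X)=F(X')$ with $X,X'\in G_n$. Then $|X-X'|\le2\gamma_n\sqrt MBw_n\le\sqrt M/4$. Since $w$ is $L/\sqrt M$-Lipschitz, we have $w\le w_n+L/4\le2w_n$ on the segment from $X$ to $X'$. There $\gamma_n\|\nabla b_\theta\|_{\op}\le1/2$, so $|X-X'|\le|X-X'|/2$ and $X=X'$.
\end{proof}

\subsection{Convergence analysis of Ad-SVGD.}
When $\theta_n$ depends on the particles, the map from $X_0$ to $X_n$ need not be injective, and the entropy argument for a fixed kernel no longer applies. We instead follow the pair $(X_n,\eta_n)$. For fixed $X$, the ascent step is a translation in $\eta$ and preserves volume. Adaptivity therefore costs only the logarithm of the volume that $\eta_n$ can reach. Set
\[
\tau_n=2s\sum_{k<n}\gamma_kw_k^2,\qquad Z_n=\prod_{a\in I}\Big(1+\frac{\beta_a\tau_n}{\sigma_a}\Big)<\infty,\qquad H=\log\frac{p_0(X_0)}{\Pi(X_0)} .
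\]
The following bound is in the spirit of Jarzynski's identity \cite{Jar97}.

\begin{lemma}\label{lem:volume}
Let $Y_n=\sum_{k<n}\Delta_{k,\theta_k}(X_k)-H$. Then $\E\,e^{Y_n}\le Z_n$ for all $n$.
\end{lemma}
\begin{proof}
Let $Q_n=\{\eta:|\eta_a|\le\sigma_a+\beta_a\tau_n\text{ for all }a\}$, a compact subset of $\ell^2(I)$. Let $\Lambda_n$ be $Z_n$ times the product of the uniform distributions on the sides of $Q_n$. Suppose that $|v_a|\le\beta_a(\tau_{n+1}-\tau_n)$ for all $a$. Then $Q_n+v$ is a sub-box of $Q_{n+1}$ with uniform probability $Z_n/Z_{n+1}$. The translate of $\Lambda_n$ by $v$ is therefore the restriction of $\Lambda_{n+1}$ to $Q_n+v$. In particular, it is at most $\Lambda_{n+1}$.

Define measures $\nu_n(A)=\E[e^{Y_n}\one_A(X_n,\eta_n)]$ on $\R^{dM}\times\ell^2(I)$. We prove by induction that
\[
\nu_n\le\Pi\otimes\Lambda_n .
\]
For $n=0$ this follows from the definition of $H$ and from independence. Assume it holds for $n$. Since $X_n\in G_n$, we even have $\nu_n\le(\one_{G_n}\Pi)\otimes\Lambda_n$. The measure $\nu_{n+1}$ is obtained from $\nu_n$ by two operations, both of which preserve the order of measures.

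The first is the push-forward under $(X,\eta)\mapsto(X,\eta+s\gamma_nR(X))$. For $X\in G_n$, Lemma~\ref{lem:bounds} gives $|s\gamma_nR_a(X)|\le\beta_a(\tau_{n+1}-\tau_n)$. By Fubini's theorem with $X$ fixed, the result is at most $(\one_{G_n}\Pi)\otimes\Lambda_{n+1}$.

The second multiplies by $e^{\Delta_{n,\theta}(X)}$ and pushes forward under $(X,\eta)\mapsto(X+\gamma_nb_\theta(X),\eta)$, where $\theta=P_n(\eta)$. By Fubini's theorem with $\eta$ fixed and Lemma~\ref{lem:step}, the result is at most $\Pi\otimes\Lambda_{n+1}$. This completes the induction. Comparing total masses proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ascent}
Suppose that Assumptions~\ref{a:target}--\ref{a:init} hold, and let $\delta\in(0,1)$. With $C_0=(4+L)B^2+2|\beta|$ and $r_\Theta=|\sigma|+\sup_{\theta\in\Theta}|\theta|$, set
\[
\varepsilon_n=\frac1{\Gamma_n}\Big(\frac{\max(H,0)+\log Z_n+\log(2n^2/\delta)}M+C_0\sum_{k<n}\gamma_k^2w_k^2+\frac{r_\Theta^2}{2s}\Big).
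\]
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $n\ge1$,
\begin{align}
\sup_{\theta\in\Theta}\ \av_n\big[D_\theta(X_k)\big]&\le\varepsilon_n&&\text{if the objective is corrected},\label{eq:corr}\\
\sup_{\theta\in\Theta}\ \av_n\big[\KSD^2_\theta(\mu_k)\big]&\le\frac{c^*}M+\varepsilon_n&&\text{if the objective is plain},\label{eq:plain}
\end{align}
where $c^*=\sup_{\theta\in\Theta}\sup_xc_\theta(x)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:volume}, Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Y_n\le\log Z_n+\log(2n^2/\delta)$ for all $n\ge1$. On this event, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:played}
\sum_{k<n}\gamma_kD_{\theta_k}(X_k)\le\frac{H+\log Z_n+\log(2n^2/\delta)}M+(4+L)B^2\sum_{k<n}\gamma_k^2w_k^2 .
\end{equation}

We now compare the selected kernels with a fixed $\theta\in\Theta$. Let $\Psi(\eta)=\max_{\vartheta\in\Theta}\{\langle\vartheta,\eta\rangle-|\vartheta|^2/2\}$. The maximum is attained at $P(\eta)$, and $\Psi(\eta)\le|\eta|^2/2$. Using $P(\eta_{k+1})$ as a candidate in $\Psi(\eta_k)$, and then \eqref{eq:inexact} and $|R(X_k)|\le2|\beta|w_k^2$, we find
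\[
\Psi(\eta_{k+1})-\Psi(\eta_k)\le s\gamma_k\langle P(\eta_{k+1}),R(X_k)\rangle\le s\gamma_kO_{\theta_k}(X_k)+2s|\beta|\gamma_k^2w_k^2 .
\]
Using $\theta$ as a candidate in $\Psi(\eta_n)$, we find
\[
\Psi(\eta_n)-\Psi(\eta_0)\ge s\sum_{k<n}\gamma_kO_\theta(X_k)-\tfrac12|\theta-\eta_0|^2 .
\]
Together these give
\[
\sum_{k<n}\gamma_kO_\theta(X_k)\le\sum_{k<n}\gamma_kO_{\theta_k}(X_k)+2|\beta|\sum_{k<n}\gamma_k^2w_k^2+\frac{r_\Theta^2}{2s}.
\]
Finally, $O_{\theta_k}=D_{\theta_k}$ in the corrected case and $O_{\theta_k}\le D_{\theta_k}+c^*/M$ in the plain case. Inserting \eqref{eq:played} finishes the proof.
\end{proof}

From now on we take $\gamma_n=\gamma(n+1)^{-2/3}$. Then $\gamma n^{1/3}\le\Gamma_n\le3\gamma n^{1/3}$, so the step size condition holds when $\gamma>0$ is small enough. Moreover,
\begin{equation}\label{eq:orders}
w_n=O(n^{1/6}),\qquad \tau_n=O(n^{2/3}),\qquad \sum_{k<n}\gamma_k^2w_k^2=O(\log n).
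\end{equation}
As an example, let $\Theta$ be the simplex of mixtures of $N$ Gaussian kernels $\exp(-\sum_i(x_i-y_i)^2/h_i)$ with bandwidths $h_i\ge h_{\min}$. Then $c^*\le d(L+2/h_{\min})$ and $\varepsilon_n=O((1+N/M)\,n^{-1/3}\log n)$. The limiting error in \eqref{eq:plain} does not depend on $N$. This allows us to use a very rich family with few particles.

\section{Exactness and Wasserstein bounds}

\subsection{Kernel parameterization}\label{sec:family}
Fix $\kappa\in(0,1/2)$ and $m>d+2+d/\kappa$, and let $\langle x\rangle=(1+|x|^2)^{1/2}$. Our scalar features $\varphi_p$, with weights $\omega_p$, are
\begin{itemize}
\item the functions $1$, $1/\langle x\rangle$ and $x_i/\langle x\rangle$ for $i\le d$, with $\omega_p=1$;
\item the functions $\omega_p^{-m}\mathsf h_\alpha$, where $\mathsf h_\alpha$, $\alpha\in\mathbb N_0^d$, are the $L^2(\R^d)$-orthonormal Hermite functions and $\omega_p=1+\sum_i\alpha_i$.
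\end{itemize}
We use two standard facts about Hermite functions \cite{Tha93}. First, $\|\mathsf h_\alpha\|_{C^2}\le C_d(1+\sum_i\alpha_i)$. Second, the Hermite coefficients of a function in $C_c^\infty$ decay faster than any power, uniformly over families with a common compact support and uniformly bounded derivatives of each order. Thus the space
\[
\cG_0=\Big\{\sum_pt_p\varphi_p:t\in\ell^2\Big\},
\]
normed by the smallest $|t|$ in such a representation, contains $C_c^\infty$. We write $\cG=\cG_0^d$ for the corresponding vector fields.

The \emph{matrix family} is defined by
\[
K_\theta(x,y)=\sum_{p,q}\sum_{i,j\le d}\theta_{(p,i),(q,j)}\,\varphi_p(x)\varphi_q(y)\,e_ie_j^\top,\qquad \Theta=\{\theta=\theta^\top\succeq0:\ |\theta|\le1\}.
\]
The \emph{scalar family} of radius $\rho\ge d+1$ is defined by $k_\theta(x,y)=\sum_{p,q}\theta_{pq}\varphi_p(x)\varphi_q(y)$ and
\[
\Theta_\rho=\big\{\theta=\theta^\top\succeq0:\ |\theta|\le\rho,\ \ k_\theta(x,x)=1\text{ and }(\nabla_x\cdot\nabla_yk_\theta)(x,x)\le16dL\text{ for all }x\big\}.
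\]
The last two constraints are bounds on the feature map as in Assumption~3 of \cite{MWWZ25}, with the diagonal normalized to one.

For both families we take $\beta_a=C(\omega_p\omega_q)^{2-m}$, with $C$ depending on $d$, and $\sigma_a=\sigma_0(\omega_p\omega_q)^{-d}$ with any $\sigma_0>0$. Since $\sum_p\omega_p^{-t}<\infty$ for $t>d$, we have $\sum_a\sigma_a^2<\infty$ and $\sum_a(\beta_a/\sigma_a)^\kappa<\infty$. Hence Assumption~\ref{a:kernel} holds with $B=|\beta|\sup|\theta|$. The inequality $\log(1+t)\le t^\kappa/\kappa$ and \eqref{eq:orders} give $\log Z_n=O(n^{2\kappa/3})$. Applying Theorem~\ref{thm:ascent} along a sequence $\delta\to0$, we see that its conclusion holds almost surely with
\begin{equation}\label{eq:eps}
\varepsilon_n=O\big(n^{-(1-2\kappa)/3}\big),
\end{equation}
where the implied constant is random.

For the matrix family, each iteration can be made a finite computation. Since $\eta_{n+1}\in Q_{n+1}$, setting all entries outside a deterministic finite block to zero changes $\eta_{n+1}$ by at most $\gamma_n$. As $P$ is $1$-Lipschitz, projecting the truncated matrix satisfies \eqref{eq:inexact}. The block can be computed from the stored particles. Its projection is obtained by symmetrizing, removing the negative eigenvalues, and rescaling if the norm exceeds one.

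\subsection{Exactness for any number of particles}

\begin{theorem}\label{thm:exact}
Let $d\ge2$, $M\ge1$ and $s>0$. Suppose that Assumptions~\ref{a:target} and~\ref{a:init} hold and that
\begin{equation}\label{eq:diss}
\liminf_{|x|\to\infty}\frac{x\cdot\nabla V(x)}{|x|^2}>0 .
\end{equation}
Run Algorithm~\ref{alg} with the matrix family, the corrected objective and $\gamma_n=\gamma(n+1)^{-2/3}$. Then, almost surely:
\begin{enumerate}
\item $\cW_2(\bar\mu_n,\pi)\to0$.
\item For every continuous $f$ with $\sup_x|f(x)|/\langle x\rangle<\infty$,
\[
\limsup_{n\to\infty}\ \av_n\big[(\mu_kf-\pi f)^2\big]\le\frac{\Var_\pi(f)}M .
\]
\item For every $f\in C_c^\infty(\R^d)$ with $\pi f=0$, we have $\bar\mu_nf=O(n^{-(1-2\kappa)/6})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event where \eqref{eq:corr} and \eqref{eq:eps} hold. If $0\ne g\in\cG$ has coefficient vector $t$, then $tt^\top/|t|^2\in\Theta$, and the corresponding kernel is $g(x)g(y)^\top/|t|^2$. By \eqref{eq:rankone},
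\begin{equation}\label{eq:key}
\av_n\big[\mu_k(\cS g)^2\big]+\frac1M\,\bar\mu_n(g\cdot\nabla\cS g)\le\varepsilon_n\|g\|_\cG^2\qquad\text{for all }g\in\cG,\ n\ge1 .
\end{equation}
All three claims are consequences of this inequality.

\emph{Step 1: Stein identities.} Let $h,z\in C_c^\infty(\R^d;\R^d)$ with $\cS h=0$, so that the flow of $h$ preserves $\pi$. For $g=h\pm tz$ with $t>0$ we have
\[
g\cdot\nabla\cS g=\pm t\,h\cdot\nabla\cS z+t^2z\cdot\nabla\cS z .
\]
Both signs are admissible, so the one-sided bound \eqref{eq:key} gives a two-sided bound. Dropping its first term and taking $t=\sqrt{\varepsilon_n}$, we obtain, whenever $\varepsilon_n\le1$,
\begin{equation}\label{eq:twosided}
|\bar\mu_n(h\cdot\nabla\cS z)|\le\sqrt{\varepsilon_n}\,\Big(\sup|z\cdot\nabla\cS z|+M(\|h\|_\cG+\|z\|_\cG)^2\Big).
\end{equation}

Write $\partial_i^\pi\phi=e^V\partial_i(e^{-V}\phi)$. These operators commute, and $\cS v=\sum_i\partial_i^\pi v_i$. Given $\phi\in C_c^\infty(\R^d)$ and an index $i$, choose $j\ne i$, which is possible because $d\ge2$. Let $\zeta\in C_c^\infty$ equal $1$ near the support of $\phi$, and set
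\[
h=(\partial_i^\pi\phi)\,e_j-(\partial_j^\pi\phi)\,e_i,\qquad z(x)=\zeta(x)\,e^{V(x)}\Big(\int_0^{x_j}y\,e^{-V(x+(y-x_j)e_j)}\dd y\Big)e_j .
\]
Then $\cS h=0$, and $\cS z=x_j$ near the support of $h$. Hence $h\cdot\nabla\cS z=\partial_i^\pi\phi$. Applying \eqref{eq:twosided} with $\phi=v_i$ and summing over $i$ gives
\begin{equation}\label{eq:stein}
\bar\mu_n(\cS v)=O(\sqrt{\varepsilon_n})\qquad\text{for every }v\in C_c^\infty(\R^d;\R^d).
\end{equation}
A function in $C_c^\infty(\R^d)$ with Lebesgue integral zero is the divergence of a field in $C_c^\infty$; this is the Poincar\'e lemma with compact supports \cite[\S4]{BT82}. Applying it to $fe^{-V}$ shows that every $f\in C_c^\infty$ with $\pi f=0$ equals $\cS v$ for some $v\in C_c^\infty$. This proves the third claim.

\emph{Step 2: Tails.} By \eqref{eq:diss} there are $c_0>0$ and $r_0\ge1$ with $x\cdot\nabla V\ge c_0|x|^2$ for $|x|\ge r_0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $r\ge r_0$, let $g_r(x)=\chi(|x|/r)\,x/\langle x\rangle$. This field differs from $x/\langle x\rangle$ by an element of $C_c^\infty$, so it belongs to $\cG$.

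In this step, $C$ denotes constants independent of $r$ and $k$. We have $|\nabla^jg_r|\le C|x|^{-j}\one_{|x|\ge r}$ for $j\le2$, and $|\nabla V|\le C|x|$ for $|x|\ge1$. Therefore
\[
-\cS g_r\ge\frac{c_0}2|x|\one_{|x|\ge2r}-\frac Cr,\qquad |g_r\cdot\nabla\cS g_r|\le C\one_{|x|\ge r}.
\]
Since $\mu_k$ is the empirical measure of $M$ points,
\[
\mu_k(|x|^2\one_{|x|\ge2r})\le M\mu_k(|x|\one_{|x|\ge2r})^2\le C\big(\mu_k(\cS g_r)^2+r^{-2}\big).
\]
Averaging in time and applying \eqref{eq:key} to $g_r$ gives
\[
\limsup_n\bar\mu_n(|x|^2\one_{|x|\ge2r})\le C\Big(r^{-2}+\limsup_n\bar\mu_n(\one_{|x|\ge r})\Big).
\]
The choice $r=r_0$ shows that the second moments of $\bar\mu_n$ are bounded. By Chebyshev's inequality, the right-hand side is then $O(r^{-2})$. Thus $|x|^2$ is uniformly integrable, and $(\bar\mu_n)$ is relatively compact for $\cW_2$.

By \eqref{eq:stein}, any limit point $\nu$ satisfies $\int e^V\nabla\cdot(e^{-V}v)\dd\nu=0$ for all $v\in C_c^\infty$. So the distribution $e^V\nu$ has zero gradient. As $\nu$ is a probability measure, $\nu=\pi$. This proves the first claim.

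\emph{Step 3: Mean square error.} Let $f_1\in C_c^\infty$ with $\pi f_1=0$, and write $f_1=\cS v$ as in Step~1. By \eqref{eq:key} with $g=v$, the first claim and integration by parts,
\[
\limsup_n\av_n[(\mu_kf_1)^2]\le-\frac{\pi(v\cdot\nabla f_1)}M=\frac{\pi(f_1^2)}M .
\]
For $f$ as in the second claim, put $f_2=f-\pi f-f_1$. Jensen's inequality and $\cW_2$-convergence give $\av_n[(\mu_kf_2)^2]\le\bar\mu_n(f_2^2)\to\pi(f_2^2)$. By Minkowski's inequality,
\[
\limsup_n\av_n[(\mu_kf-\pi f)^2]^{1/2}\le M^{-1/2}\|f_1\|_{L^2(\pi)}+\|f_2\|_{L^2(\pi)} .
\]
The admissible $f_1$ are dense among the centered functions in $L^2(\pi)$. Letting $f_1\to f-\pi f$ finishes the proof.
\end{proof}

The constant in the second claim cannot be improved, uniformly in $f$, by any unbiased method with $M$ equally weighted points. Indeed, suppose that $\E\mu_X=\pi$ and $\pi(A)=p$. Then $\mu_X(A)^2\ge\mu_X(A)/M$, so the mean square error for $\one_A$ is at least $p/M-p^2$. This is asymptotic to $\Var_\pi(\one_A)/M$ as $p\to0$, and $\one_A$ can be approximated in $L^2(\pi)$ by bounded continuous functions.

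The next result shows that the adaptation is essential.

\begin{proposition}\label{prop:fixed}
Let $K$ be a kernel with $\|K\|<\infty$ whose Gram matrix is positive definite at a configuration $X_*$ of $M$ distinct points. There is a potential satisfying Assumption~\ref{a:target} and \eqref{eq:diss} for which SVGD with the fixed kernel $K$ and small $\gamma$ converges to $X_*$ from every point of a ball around $X_*$. In that case $\bar\mu_n\to\mu_{X_*}\neq\pi$.
\end{proposition}
\begin{proof}
Write $Mb_K(X)=q(X)-\mathbf K(X)\nabla U(X)$, where $\mathbf K$ is the Gram matrix and $q$ does not depend on $V$. Modify $|x|^2/2$ smoothly on a compact set so that $\nabla U(X_*)=\mathbf K(X_*)^{-1}q(X_*)$ and $\nabla^2U(X_*)=t\,\Id$. Then $b_K(X_*)=0$ and $M\nabla b_K(X_*)=A-t\mathbf K(X_*)$, with $A$ independent of $t$. For large $t$, the symmetric part of $\nabla b_K$ is uniformly negative definite on a small ball around $X_*$. On this ball, for small $\gamma$, each step multiplies $|X_n-X_*|$ by at most $1-c\gamma_n$, with $c>0$. Since $\sum_n\gamma_n=\infty$, the claim follows.
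\end{proof}

\subsection{Scalar kernels and the plain objective}
We return to scalar kernels and to ascent on the KSD itself, as in \cite{MWWZ25}. The iteration then evaluates only $\nabla V$ at the particles.

\begin{theorem}\label{thm:scalar}
Let $d,M\ge1$. Suppose that Assumption~\ref{a:target} holds and that $\nabla^2V\succeq\lambda\,\Id$ with $\lambda>0$. There is $\rho_0$ such that the following holds for all $\rho\ge\rho_0$. Under Assumption~\ref{a:init}, Algorithm~\ref{alg} with the scalar family $\Theta_\rho$, the plain objective and $\gamma_n=\gamma(n+1)^{-2/3}$ satisfies
\[
\limsup_{n\to\infty}\cW_1(\bar\mu_n,\pi)\le\frac{9\sqrt L}\lambda\,\frac d{\sqrt M}\qquad\text{almost surely}.
\]
\end{theorem}
\begin{proof}
For a scalar kernel, $c_k=k\Delta V+\nabla_yk\cdot\nabla V-\Delta_yk$, evaluated at $y=x$. Differentiating $k(x,x)=1$ and using symmetry gives $\nabla_yk=0$ and $-\Delta_yk=\nabla_x\cdot\nabla_yk$ on the diagonal. Hence $c^*\le17dL$.

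Call $\Phi=(g,g_{d+1}):\R^d\to\R^d\times\R$ \emph{admissible} if $|\Phi|=1$, $|\nabla\Phi|^2\le16dL$ and $\sum_l\|\Phi_l\|_{\cG_0}^2\le\rho$. Then $k(x,y)=\Phi(x)\cdot\Phi(y)$ belongs to the family. The kernel $k\,\Id$ is the sum of the rank-one kernels of the fields $\Phi_le_i$. By \eqref{eq:rankone} and the Cauchy--Schwarz inequality,
\[
\KSD_k^2(\mu)\ge\sum_{i\le d}\mu(\cS(g_ie_i))^2\ge\frac1d\,\mu(\cS g)^2 .
\]
Thus \eqref{eq:plain} gives, almost surely and for all admissible $\Phi$ at once,
\begin{equation}\label{eq:adm}
\bar\mu_n(\cS g)^2\le\av_n[\mu_k(\cS g)^2]\le\frac{17d^2L}M+d\,\varepsilon_n .
\end{equation}

The map $\Phi=(x,1)/\langle x\rangle$ is admissible, and its first part satisfies $-\cS g\ge\lambda|x|-C$. Together with $\mu_k(|x|^2)\le M\mu_k(|x|)^2$, this gives $\limsup_n\bar\mu_n(|x|^2)\le C_1$. The constant $C_1$ is deterministic and independent of $\rho$.

Let $f\in C_c^\infty$ be $1$-Lipschitz. Lemma~\ref{lem:stein} in the appendix provides $v$ with $\cS v=f-\pi f$, $|v|\le1/\lambda$ and $\|\nabla v\|_{\op}\le4\sqrt L/\lambda$. Let $v_t$ be the convolution of $v$ with a fixed smooth probability density supported in the ball of radius $t$. Since $f$ and $\nabla V$ are Lipschitz, $|\cS v_t-\cS v|\le t(1+L/\lambda)$. With $\chi$ as above, let $\tilde v=(1-\chi(|x|/r))v_t$ for $r\ge1$. Then
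\[
|\cS\tilde v-(f-\pi f)|\le t(1+L/\lambda)+\frac C{\lambda r}+\big(|x|+\pi(|\cdot|)\big)\one_{|x|\ge r}.
\]
For large $n$, the integral of the right-hand side against $\bar\mu_n$ is at most $t(1+L/\lambda)+C_2/r$, where $C_2$ is deterministic and independent of $f$ and $\rho$. Fix $t$ small and $r$ large so that this is less than $(9-2\sqrt{17})\,d\sqrt L/(\lambda\sqrt M)$.

Set $g=\lambda\tilde v/2$ and $g_{d+1}=(1-|g|^2)^{1/2}$. Then $|g|\le1/2$, $|\nabla g|\le2\sqrt{dL}+C/r$ and $|\nabla g_{d+1}|\le|\nabla g|$. After increasing $r$ if necessary, $|\nabla\Phi|^2\le16dL$. The functions $g$ and $g_{d+1}-1$ are supported in a fixed ball, and their derivatives of each order are bounded uniformly in $f$. By Section~\ref{sec:family}, there is therefore a $\rho_0$ such that $\Phi$ is admissible for all $f$ and all $\rho\ge\rho_0$. Now \eqref{eq:adm} yields
\[
\limsup_n\ \sup_f|\bar\mu_n(\cS\tilde v)|\le2\sqrt{17}\,\frac{d\sqrt L}{\lambda\sqrt M}.
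\]
We add the approximation error and use Kantorovich--Rubinstein duality, for which $1$-Lipschitz functions in $C_c^\infty$ suffice.
\end{proof}

\section{Limitations and outlook}
Our guarantees concern time averages, and they do not control every individual iterate. Theorem~\ref{thm:ascent} is explicit, and for finite families the number of iterations it requires is polynomial in the problem parameters. Theorems~\ref{thm:exact} and~\ref{thm:scalar}, however, are statements about the number of particles. The exponent of the rate in Theorem~\ref{thm:exact} does not depend on $d$, but its constant and the cost of an iteration do. We make no claim of polynomial running time for these two theorems, and we report no experiments.

Exactness uses matrix-valued kernels and the Hessian of $V$ at the particles. We do not know whether it can be achieved without them. Our analysis also relies on a convex parameterization by $C^2$ kernels. It covers mixtures over bandwidths, but neither direct ascent in the bandwidths nor the Laplace kernels used in the experiments of \cite{MWWZ25}. Step~1 in the proof of Theorem~\ref{thm:exact} suggests that smaller families, built from a few $\pi$-preserving fields, could remove the bias of selected observables at a much lower cost.

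\appendix
\section{Regularity of the Stein equation}
The following estimate is of a standard type; compare \cite{MG16}. We include a proof because we assume no bound on the third derivatives of $V$.

\begin{lemma}\label{lem:stein}
Let $V\in C^\infty$ with $\lambda\,\Id\preceq\nabla^2V\preceq L\,\Id$ and $\lambda>0$, and let $f\in C_c^\infty$ be $1$-Lipschitz. There is $v\in C^1(\R^d;\R^d)$ with $\cS v=f-\pi f$, $|v|\le1/\lambda$ and $\|\nabla v\|_{\op}\le4\sqrt L/\lambda$.
\end{lemma}
\begin{proof}
Let $T_t$ be the Markov semigroup generated by $\mathcal L=\Delta-\nabla V\cdot\nabla$. The gradient bound and the reverse local Poincar\'e inequality \cite[Theorem~4.7.2]{BGL14} give $|\nabla T_tf|\le e^{-\lambda t}$ and, for bounded $\phi$, $|\nabla T_t\phi|\le\|\phi\|_\infty/\sqrt{2t}$.

The smooth bounded field $z_t=\nabla T_tf$ solves $\partial_tz_t=\mathcal Lz_t-\nabla^2V\,z_t$. For a unit vector $e$ and $0<r\le t$, It\^o's formula yields
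\[
e\cdot z_t=T_r(e\cdot z_{t-r})-\int_0^rT_q(e\cdot\nabla^2V\,z_{t-q})\dd q .
\]
Consequently,
\[
\|\nabla z_t\|_{\op}\le e^{-\lambda(t-r)}\big((2r)^{-1/2}+L(2r)^{1/2}\big).
\]
Choosing $r=\min\{t,1/(2L)\}$ and using $\lambda\le L$, we obtain
\[
\int_0^\infty\sup_x\|\nabla z_t(x)\|_{\op}\dd t\le\frac4{3\sqrt L}+\frac{2\sqrt L}\lambda\le\frac{4\sqrt L}\lambda .
\]
Hence $v=-\int_0^\infty z_t\dd t$ is $C^1$ and satisfies both bounds. Finally, $\cS z_t=\partial_tT_tf$ and $T_tf\to\pi f$ pointwise, so $\cS v=f-\pi f$.
\end{proof}

\end{document}
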